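# The horizon enters the exponent: sample complexity of MDPs with smooth RKHS embeddings

Claude

*Autonomous unpublished manuscript*

## Abstract

Grünewälder et al. (2012) plan in Markov decision processes (MDPs) by embedding the transition law in a reproducing kernel Hilbert space (RKHS). Under their smoothness conditions, the embedding is estimated at a rate whose exponent is independent of the dimension. We determine what the same conditions imply for the policy. The setting is the $d$-dimensional torus, with finitely many actions, a known Lipschitz reward, uniformly sampled transitions, and loss measured at the worst starting state. Fix the discount $\gamma$ and let $H=1/\log(1/\gamma)$.

For Gaussian input and output kernels with a fixed ratio of bandwidths, and at least $2^d$ actions, the exponent of $1/\varepsilon$ in the minimax sample complexity is $(1+o(1))Hd\log d$ as $d\to\infty$. With $2d$ actions the same holds up to a factor of four in the exponent. This includes the case of identical kernels, in which every transition operator is smoothing.

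For a Sobolev input kernel of order $k$, with $2k$ an integer, two actions and one dimension already rule out polynomial rates. The sample complexity is exponential in a power of $1/\varepsilon$ if the output kernel has Sobolev order above $2k$, and a tower of exponentials if it is Gaussian. We find the power and the leading-order height of the tower. All upper bounds are attained by local averaging.

## 1. Introduction

### 1.1. Preliminaries

The state space is $\mathbb T^d=(\mathbb R/2\pi\mathbb Z)^d$, with Euclidean distance and uniform probability measure $\mathrm{Leb}$. The action set $\mathcal A$ is finite, with $|\mathcal A|\ge2$. The reward $r$ is known, bounded in absolute value by 1, and 1-Lipschitz in the state. We write
$$P_af(x)=\mathbb E_{X\sim P(\cdot|x,a)}[f(X)],\qquad H=1/\log(1/\gamma),$$
and use $V^\pi,V^*,Q^*$ for the usual value functions at discount $\gamma\in(0,1)$. The learner sees $m$ independent transitions $(x_i,a_i,x_i')$, with $(x_i,a_i)$ uniform, and returns a policy $\hat\pi:\mathbb T^d\to\mathcal A$.

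Let $\mathcal T_N$ be the real trigonometric polynomials of degree at most $N$, meaning that all their frequencies satisfy $|n|\le N$. Put
$$E_N(f)=\min_{p\in\mathcal T_N}\|f-p\|_\infty,\qquad \omega(f,h)=\sup_{|x-x'|\le h}|f(x)-f(x')|.$$
For a signed measure $\xi$, we write $\xi f=\int f\,d\xi$, $\|\xi\|$ for its total variation norm, and $\hat\xi(n)$ for its Fourier coefficients. Constants $c,C$ may depend on the fixed parameters, including $d$, $|\mathcal A|$ and $\gamma$, but not on $m$ or on the MDP. We use four known facts.

**Lemma 1.1.**

(a) *(Singh & Yee, 1994.) A policy $\pi$ that is greedy for $Q$ satisfies $\|V^\pi-V^*\|_\infty\le\frac2{1-\gamma}\|Q-Q^*\|_\infty$.*

(b) *(Bernstein.) The $j$-th derivative of $p\in\mathcal T_N$ in any unit direction is bounded by $N^j\|p\|_\infty$.*

(c) *(Hahn–Banach.) For continuous $f$, there are probability measures $\nu^\pm$ that agree on $\mathcal T_N$ and satisfy $\nu^+f-\nu^-f=2E_N(f)$.*

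(d) *(Jackson.) If $f$ is 1-Lipschitz, then $2E_N(f)\le10d/N$ for all $N>0$.*

For the constant in (d), convolve each coordinate with the Fejér–Korovkin kernel of degree $j=\lfloor N/\sqrt d\rfloor$. This is a probability density with $\mathbb E\cos Y=\cos\frac\pi{j+2}$, so $\mathbb EY^2\le\pi^4/(4(j+2)^2)$. The mean displacement in $d$ coordinates is therefore at most $5d/N$.

### 1.2. Overview of the approach

The embedding conditions limit how far a transition operator can raise the frequency of a function. They place no limit on the maximum over actions. We study how quickly the two operations together can raise it. If $t$ Bellman steps can carry a feature of the reward to the sampling frequency $m^{1/d}$ with little loss beyond discounting, then a policy error of about $\gamma^t$ is unavoidable.

The table gives the resulting sample complexities as $\varepsilon\to0$, for fixed $\gamma$.

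| Input kernel | Output kernel | Samples needed for loss $\varepsilon$ |
|---|---|---|
| Gaussian | Gaussian | $\varepsilon^{-(1+o(1))Hd\log d}$ |
| Sobolev, order $k$ | Sobolev, order $\ell>2k$ | $\exp\big(\varepsilon^{-(1+o(1))H\log\rho}\big)$, where $\rho=\frac{2\ell-d}{4k-d}$ |
| Sobolev, order $k$ | Gaussian | tower of height $(1+o(1))H\log(1/\varepsilon)$ |

In the first row the bandwidth ratio is fixed, $|\mathcal A|\ge2^d$, and $d\to\infty$ after $\varepsilon\to0$. The other rows hold for each $d\ge1$ and $|\mathcal A|\ge2$, with $2k>d$ an integer. In each row the bound on the embedding norm must exceed an explicit threshold.

The first row is the main result. When the two Gaussian kernels coincide, each transition operator essentially lowers frequencies by a factor $\sqrt2$. We show that a maximum can raise them by a factor of order $d$ while retaining almost all of the amplitude. We then build a stationary MDP that repeats this gain at every step.

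### 1.3. Consequences for the embedding approach

Theorem 3.2 of Grünewälder et al. bounds the policy loss, once value iteration has converged, by a multiple of
$$2\|V^*-\widetilde V\|_\infty+\sup_{x,a}\|\mu_{(x,a)}-\hat\mu_{(x,a)}\|_L\,\|\widetilde V\|_L. \tag{1}$$
Here $\mu$ and $\hat\mu$ are the true and estimated embeddings, and $\widetilde V$ is any element of the output RKHS $\mathcal H_L$. They deduce consistency for finite state spaces and leave continuous spaces for future work.

Our results show how far such an extension can go without a further assumption on $V^*$. The lower bounds apply to every learner, so no change of estimator, normalisation or planner avoids them. The upper bounds show that a histogram attains the optimal exponent, to leading order, in each row of the table.

### 1.4. Relation to existing methods

The embedding rate used by Grünewälder et al. is due to Song et al. (2010). Li et al. (2022) give optimal rates for embedding estimation.

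Positive results for control add a condition that controls the maximum over actions. Chowdhury & Oliveira (2023) assume that optimistic value functions lie in, or near, a ball of $\mathcal H_L$. Yeh et al. (2023) and Hu & Simchi-Levi (2026) bound the RKHS norm of the transition density at every next state, so that $P_a$ smooths all bounded functions. Maran et al. (2024) assume that the Bellman optimality operator preserves smoothness of order $\nu$, and obtain the exponent $2+d/(\nu+1)$. In these results the horizon does not enter the exponent.

Among lower bounds, Long & Han (2022) exhibit a curse of dimensionality caused by an unknown RKHS reward. Wang et al. (2021) prove exponential dependence on the horizon for offline learning with linear features under distribution shift. Here the reward is known and the sample covers the state space uniformly.

Expanding dynamics are known to produce intricate value functions (Dong et al., 2020), with Hölder exponents that depend on the discount (Maran et al., 2023). Our main construction produces this effect from smoothing transitions and maximisation. It borrows from the theory of approximate degree (Nisan & Szegedy, 1994). The Gaussian upper bound uses Korneichuk's (1991) method of intermediate approximation, and the local averaging learner is of the kind studied by Ormoneit & Sen (2002).

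## 2. RKHS embeddings of transition kernels on the torus

The input kernel is $K((x,a),(x',a'))=1[a=a']K_0(x-x')$, and the output kernel is $L(x-x')$. A *Gaussian* kernel of bandwidth $\sigma$ has Fourier coefficients $e^{-\sigma^2|n|^2/2}$. A *Sobolev* kernel of order $k>d/2$ has coefficients $(1+|n|^2)^{-k}$. Let $\mathcal G$ be the space with norm
$$\|g\|_{\mathcal G}^2=\sum_n|\hat g(n)|^2/\hat K_0(n)^2,$$
and let $\|\cdot\|_{\rm HS}$ be the Hilbert–Schmidt norm of operators from $\mathcal H_L$ to $\mathcal G$.

Lemma 2.1 of Grünewälder et al. assumes that $(x,a)\mapsto P_af(x)$ lies in $\mathcal H_K$ for every $f\in\mathcal H_L$. It also assumes that the product of covariance operators $C_{YX}C_{XX}^{-3/2}$ is Hilbert–Schmidt. Its conclusion is an embedding error of order $m^{-1/8}$ for the best regularisation.

Under uniform sampling, $C_{XX}$ has eigenvalues $\hat K_0(n)/|\mathcal A|$. The adjoint of $C_{YX}C_{XX}^{-3/2}$ is $f\mapsto C_{XX}^{-1/2}(P_af)_a$, so its squared Hilbert–Schmidt norm is $|\mathcal A|\sum_a\|P_a\|_{\rm HS}^2$. The two conditions therefore say that every $\|P_a\|_{\rm HS}$ is finite.

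Let $\mathcal M_B$ be the MDPs of Section 1.1 with $\max_a\|P_a\|_{\rm HS}\le B$, and define
$$\mathcal R_m=\inf_{\hat\pi}\sup_{\mathcal M_B}\mathbb E\|V^{\hat\pi}-V^*\|_\infty,\qquad m(\varepsilon)=\min\{m:\mathcal R_m\le\varepsilon\}.$$
Let $\underline p$ and $\overline p$ be the lower and upper limits of $\log m(\varepsilon)/\log(1/\varepsilon)$ as $\varepsilon\to0$.

Our transition operators are sums of rank-one operators $g\otimes\xi:f\mapsto(\xi f)g$, for which
$$\|g\otimes\xi\|_{\rm HS}=\|g\|_{\mathcal G}\Big(\sum_n\hat L(n)|\hat\xi(n)|^2\Big)^{1/2}. \tag{2}$$
In particular, $\|1\otimes\mathrm{Leb}\|_{\rm HS}=1$. We say that $\xi$ has *gap $M$* if $\hat\xi(n)=0$ for $|n|<M$. For Gaussian kernels with bandwidths $\sigma_K$ and $\sigma_L$, put
$$\kappa=\frac{\sigma_L}{\sqrt2\,\sigma_K}.$$

**Lemma 2.1.** *Let both kernels be Gaussian, and fix $0<\kappa'<\kappa$. Suppose that $\xi$ has gap $M$ and $\|\xi\|\le2$, and that $g\in\mathcal T_{\kappa'M}$ has $\|g\|_\infty\le1$. Then $\|g\otimes\xi\|_{\rm HS}\le Ce^{-cM^2}$.*

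*Proof.* The first factor in (2) is at most $\exp((\kappa'/\kappa)^2\sigma_L^2M^2/4)$. The second is at most $C_b\exp(-b\sigma_L^2M^2/4)$ for every $b<1$. ∎

**Lemma 2.2.** *Suppose that two MDPs in $\mathcal M_B$ have the same reward, and that their laws for one sampled transition are within total variation distance $1/(2m)$. Suppose also that, at some state $x_*$, every action $a$ has $V^*(x_*)-Q^*(x_*,a)\ge\Delta$ in at least one of them. Then $\mathcal R_m\ge\Delta/4$.*

*Proof.* Couple the samples and the learner's randomness so that the returned policies agree with probability at least $1/2$. On that event the two losses sum to at least $\Delta$, because $V^\pi(x_*)\le Q^*(x_*,\pi(x_*))$. ∎

For the upper bounds, partition the torus into $O(h^{-d})$ equal cubes of diameter at most $h\le1$. *Local averaging* estimates $P(\cdot|x,a)$ by the empirical law of the next states observed from the cube of $x$ under action $a$, or by $\delta_0$ if there are none. It returns an optimal policy of the estimated MDP.

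**Lemma 2.3.** *For $m\ge2$, the expected loss of local averaging is at most*
$$C\Big(\max_a\omega(P_aV^*,h)+\sqrt{\log m/(mh^d)}\Big).$$

*Proof.* The estimate $\hat P$ is a Markov kernel, so contraction gives
$$\|\hat Q-Q^*\|_\infty\le\frac\gamma{1-\gamma}\max_a\|(\hat P_a-P_a)V^*\|_\infty.$$
The claim is trivial unless $mh^d$ exceeds a large multiple of $\log m$. In that case, by Chernoff's bound, every cube–action pair receives at least $cmh^d$ samples with probability at least $1-1/m$. Given the inputs, each average has bias at most $\omega(P_aV^*,h)$. Hoeffding's inequality for the fixed function $V^*$, with a union bound, controls the fluctuations. Now apply Lemma 1.1(a). ∎

## 3. Application to MDPs

A *$(\Lambda,\eta)$-amplifier of size $A$*, where $0\le\eta<1$, is a family $u_1,\dots,u_A\in\mathcal T_N$, for some $N>0$, such that
$$0\le u_a\le1\qquad\text{and}\qquad 2E_{\Lambda N}\big(\max_au_a\big)\ge1-\eta.$$
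Thus polynomials of $\Lambda$ times the degree approximate the maximum hardly better than the constant $1/2$ does. Repeating functions or adding unused variables preserves this property.

**Proposition 3.1.** *The following amplifiers exist on $\mathbb T^n$.*

(a) *For integers $D\ge2$ and $n\ge50D$, one of size $2^n$ with $\Lambda=n/(900D)$ and $\eta=2^{1-D}$.*

(b) *For every $\eta\in(0,1)$, one of size $n$ with $\Lambda=(\eta n/4)^{1/4}$.*

The proof is in Appendix A. Our main theorem turns any sufficiently strong amplifier into a lower bound.

**Theorem 3.2.** *Let both kernels be Gaussian, $d\ge2$ and $B>1$.*

(i) *Suppose that $\mathbb T^{d-1}$ carries a $(\Lambda,\eta)$-amplifier of size $A\ge2$, with $\kappa\Lambda>1$ and $|\mathcal A|\ge2A$. Then*
$$\underline p\ \ge\ \frac{d\,\log(\kappa\Lambda)}{H^{-1}+\log\frac1{1-\eta}}. \tag{3}$$
*This holds even when each action's reward is plus or minus the sine of the first coordinate.*

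(ii) *Let $0<\alpha\le1/2$ satisfy $\alpha H\log(300\kappa d/\alpha)<1$. Then, for any finite action set, local averaging has expected loss at most $C(\log m/m)^{\alpha/(2\alpha+d)}$ on $\mathcal M_B$. Hence $\overline p\le2+d/\alpha$.*

Part (i) is proved in Sections 4.1 and 4.2, and part (ii) in Appendix B.

In (3), $\kappa\Lambda$ is the net gain in frequency per Bellman step. The denominator is the logarithmic loss of amplitude per step, from discounting and from the amplifier. The factor $d$ converts a frequency into a number of samples.

**Corollary 3.3.** *Let both kernels be Gaussian and $B>1$. Fix $\gamma$ and $\kappa$, and let $d\to\infty$.*

(a) *If $|\mathcal A|\ge2^d$, then $\underline p$ and $\overline p$ are both $(1+o(1))Hd\log d$.*

(b) *If $|\mathcal A|\ge2d$, then $(\frac14-o(1))Hd\log d\le\underline p\le\overline p\le(1+o(1))Hd\log d$.*

*Proof.* For each $\tau>0$, the choice $1/\alpha=(1+\tau)H\log d$ is allowed in (ii) when $d$ is large. For the lower bounds, use Proposition 3.1 with $n=d-1$ and an arbitrarily small fixed $\eta$. ∎

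For identical kernels, a dimension logarithmic in the horizon already suffices to put $H$ in the exponent. Let $H\ge1$, $D=\lceil\log_2(4H)\rceil$ and $n=3600D$. Proposition 3.1(a) gives $\kappa\Lambda=2\sqrt2>e$ and $\eta\le1/(2H)$. So $\underline p\ge Hd/2$ whenever $d>n$ and $|\mathcal A|\ge2^{n+1}$, a number of actions polynomial in $H$.

With a Sobolev input kernel and a much smoother output kernel, the transitions alone can raise frequencies rapidly. Let $\log^*m$ be the number of logarithms needed to bring $m$ down to at most 1.

**Theorem 3.4.** *Let $d\ge1$, $|\mathcal A|\ge2$ and $B>\sqrt{L(0)}$. Let $K_0$ be Sobolev of order $k$, where $2k>d$ is an integer. Then*
$$\mathcal R_m=\gamma^{(1+o(1))t(m)}\qquad(m\to\infty),$$
*with the upper bound attained by local averaging, in each of the following cases.*

(a) *$L$ is Sobolev of order $\ell>2k$, and $t(m)=\log\log m/\log\rho$ with $\rho=(2\ell-d)/(4k-d)$.*

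(b) *$L$ is Gaussian, and $t(m)=\log^*m$.*

The lower bounds are proved in Section 4.3, and the upper bounds in Appendix C.

## 4. Constructions

### 4.1. A clock

To apply an amplifier at many scales in turn, the state must record which scale comes next. Lemma 2.1 lets a low-frequency function write a high-frequency record, so we encode the counter in frequencies that rise as the process runs. Periodic resets keep these frequencies subexponential in the length of the run.

**Lemma 4.1.** *Fix $\kappa'>0$. Let $T$ be a large integer, $t=T^2$ and $\delta=e^{-T^3}$. There are trigonometric polynomials $w_1,\dots,w_t\ge0$ and probability measures $\theta_1,\dots,\theta_{t-1}$ on $\mathbb T$ such that:*

(i) *$\sum_iw_i\le1$, $\int\sum_iw_i\,d\mathrm{Leb}\le1/4$, and all degrees are at most $\Omega=e^{O(T\log T)}$;*

(ii) *for each $i<t$, either $\theta_i=\mathrm{Leb}$, or $\theta_i-\mathrm{Leb}$ has a gap $M\ge T$ with $w_{i+1}\in\mathcal T_{\kappa'M}$;*

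(iii) *the sets $G_i=\{w_i\ge1-\delta\}$ are nonempty, and $\prod_{i<t}\theta_i(G_i)\ge e^{-O(T\log T)}$.*

*Proof.* Take disjoint arcs $I_1,\dots,I_T$, each of measure $T^{-3}$, with centres $c_1,\dots,c_T$. Let $F$ be the probability density proportional to $\cos^{2D}(y/2)$, where $D=T^{10}$. For large $T$, its mass outside $|y|\le T^{-3}$ is at most $(2D+1)e^{-T^4/4}\le\delta/T$. Put
$$\phi_l=1_{I_l}*F,\qquad\psi=1-\sum_l\phi_l.$$
These are nonnegative and have degree at most $D$. We have $\phi_l\ge1-\delta/T$ on the middle half of $I_l$. We have $\psi\ge1-\delta/T$ outside the concentric arcs of twice the length.

Let $M_j=T^{11(T-j)}$. For $i=(l-1)T+j$ with $1\le j,l\le T$, define
$$w_i(y)=\phi_l(M_jy)\prod_{j<j'\le T}\psi(M_{j'}y).$$
The sum of all $w_i$ telescopes to $1-\prod_j\psi(M_jy)$. Each $w_i$ has integral at most $T^{-3}$ and degree at most $2DM_j$. This proves (i).

If $j<T$, let $\theta_i$ be uniform on $\{y:M_jy=c_l\}$. Then $\theta_i-\mathrm{Leb}$ has gap $M_j\ge T$, while $w_{i+1}$ has degree at most $2DM_{j+1}=2M_j/T$. If $j=T$, let $\theta_i=\mathrm{Leb}$. This proves (ii).

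If $j=T$, then $w_i=\phi_l$, so $\mathrm{Leb}(G_i)\ge T^{-3}/2$. Now let $j<j'\le T$. Under $\theta_i$, the point $M_{j'}y$ is uniform on an equally spaced grid of at least $T^{11}$ points. It falls in the union of the doubled arcs with probability at most $3T^{-2}$. A union bound over $j'$ gives $\theta_i(G_i)\ge1-3/T$. The product in (iii) is therefore at least $(1-3/T)^{T^2}(T^{-3}/2)^T$. ∎

### 4.2. Gaussian kernels

We prove Theorem 3.2(i). Fix $1<q<\kappa\Lambda$ and then $\kappa'\in(q/\Lambda,\kappa)$. Given a large $m$, let $T$ be the least integer with $q^{dT^2}\ge2m$, and take the clock of Lemma 4.1. Put
$$q_0=e^{T^{3/2}},\qquad q_i=\lceil q_0q^i\rceil\ \ (i\ge1),\qquad J=\lceil q_0^2\rceil.$$
Note that $\Omega=o(q_0)$.

**The two MDPs.** Write a state as $x=(y,z)\in\mathbb T\times\mathbb T^{d-1}$. An action is a pair $(\varsigma,a)\in\{\pm1\}\times\{1,\dots,A\}$, and any further actions are copies of these. The reward is $\varsigma\sin y$. The transition does not depend on $\varsigma$.

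Let $u_1,\dots,u_A\in\mathcal T_N$ be the amplifier. By Lemma 1.1(c), there are probability measures $\nu^\pm$ that agree on $\mathcal T_{\Lambda N}$ and satisfy
$$(\nu^+-\nu^-)\max_au_a\ge1-\eta. \tag{4}$$
For $1\le i<t$, let $\nu_i^\pm$ be the law of a uniformly chosen solution $z$ of $q_iz=Z$, where $Z\sim\nu^\pm$. Its Fourier coefficient at $n$ is $\hat\nu^\pm(n/q_i)$ if $n\in q_i\mathbb Z^{d-1}$, and zero otherwise. So $\nu_i^--\mathrm{Leb}$ has gap $q_i$, and $\nu_i^+-\nu_i^-$ has gap $\Lambda Nq_i$.

Define probability measures on $\mathbb T^d$ by
$$\chi_0^\pm=(1\mp\cos2Jy)\,\mathrm{Leb},\qquad
\chi_i^\pm=\theta_i|_{G_i}\times\nu_i^\pm+\theta_i|_{G_i^c}\times\mathrm{Leb}\quad(1\le i<t).$$

Choose a state $x_*$ whose first coordinate lies in $G_t$. With $S=\lceil q^t\rceil$, let
$$U(x)=\prod_{l=1}^d\Big|\frac1S\sum_{j=0}^{S-1}e^{\mathrm ij(x_l-x_{*,l})}\Big|^2.$$
Then $0\le U\le1$, $U(x_*)=1$, $U\in\mathcal T_{S\sqrt d}$ and $\int U\,d\mathrm{Leb}=S^{-d}\le1/(2m)$.

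The two MDPs are indexed by $b\in\{1,2\}$. Put $u_{i,a}(x)=u_a(q_iz)$ for $i<t$, and $u_{t,a}(x)=1[a=b]U(x)$. The transition law is the mixture
$$P(\cdot|x,a)=\Big(1-\sum_{i=1}^tw_i(y)\Big)\mathrm{Leb}+\sum_{i=1}^tw_i(y)\Big[(1-u_{i,a}(x))\chi^-_{i-1}+u_{i,a}(x)\chi^+_{i-1}\Big]. \tag{5}$$
Only the term $i=t$ depends on $b$. The laws of one sampled transition are therefore within total variation distance $1/(2m)$.

**Membership of $\mathcal M_B$.** Set $\theta_0=\mathrm{Leb}$ and $\bar\chi_i=\theta_i\times\mathrm{Leb}$. The operator $P_a-1\otimes\mathrm{Leb}$ is the sum over $1\le i\le t$ of
$$w_i\otimes(\bar\chi_{i-1}-\mathrm{Leb})\ +\ w_i\otimes(\chi^-_{i-1}-\bar\chi_{i-1})\ +\ w_iu_{i,a}\otimes(\chi^+_{i-1}-\chi^-_{i-1}).$$
For large $T$, Lemma 2.1 applies to every nonzero term, with a gap $M\ge T$:

- For the first term, this is Lemma 4.1(ii).
- For the second, the gap is at least $q_0$ and the degree is at most $\Omega=o(q_0)$.
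- For the third with $1<i<t$, the gap is $\Lambda Nq_{i-1}$. The degree is at most $\Omega+Nq_i=(1+o(1))qNq_{i-1}$, uniformly in $i$, and $q<\kappa'\Lambda$.
- For the third with $i=1$, the gap is $2J$ and the degree is $O(q_0)=o(J)$.
- For the third with $i=t$, the gap is $\Lambda Nq_{t-1}$ and the degree is at most $\Omega+S\sqrt d=o(q_{t-1})$.

Hence $\|P_a\|_{\rm HS}\le1+CT^2e^{-cT^2}\le B$ for large $T$.

**The value function.** Fix $b$, and let $\Delta_i=(\chi_i^+-\chi_i^-)V^*$ for $0\le i<t$. By (5), the Bellman equation reads
$$V^*(x)=|\sin y|+p(y)+\gamma\max_a\sum_{i=1}^tw_i(y)u_{i,a}(x)\Delta_{i-1}, \tag{6}$$
where $p$ is a trigonometric polynomial of degree at most $\Omega$.

Let $\bar\Delta=\max_i|\Delta_i|$. For fixed $y$, the oscillation of (6) in $z$ is at most $\gamma\bar\Delta$. For $i\ge1$ the measures $\chi_i^\pm$ have the same $y$-marginal, so $|\Delta_i|\le\gamma\bar\Delta$. It follows that $\bar\Delta=|\Delta_0|$.

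To find $\Delta_0$, integrate (6) against $-2\cos2Jy$. The first term contributes $4/(\pi(4J^2-1))$, and the second contributes zero. By Lemma 4.1(i), the third contributes at most $|\Delta_0|/2$ in absolute value. Therefore
$$\Delta_0\ge\frac1{5J^2}=e^{-O(T^{3/2})}.$$

If $y\in G_i$, the sum in (6) is within $2\delta\Delta_0$ of $u_{i,a}(x)\Delta_{i-1}$ for every $a$. Put $\beta=\gamma(1-\eta)$. Whenever $1\le i<t$ and $\Delta_{i-1}\ge0$, equations (4) and (6) give
$$\Delta_i\ge\beta\,\theta_i(G_i)\Delta_{i-1}-4\delta\Delta_0.$$
By induction,
$$\Delta_i\ge\Delta_0\Big(\beta^i\prod_{j=1}^i\theta_j(G_j)-4i\delta\Big)>0.$$
Positivity holds for large $T$ because the first term in the bracket is at least $e^{-O(T^2)}$, whereas $\delta=e^{-T^3}$.

**Conclusion.** At $x_*$, every action $(\varsigma,a)$ with $a\ne b$ is worse than $(\varsigma,b)$ by at least
$$\gamma(\Delta_{t-1}-4\delta\Delta_0)\ge\beta^te^{-O(T^{3/2})}.$$
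Since $t=T^2=(1+o(1))\log m/(d\log q)$, Lemma 2.2 gives
$$\mathcal R_m\ge m^{-\frac{\log(1/\beta)}{d\log q}-o(1)}.$$
Letting $q$ increase to $\kappa\Lambda$ proves (3). ∎

### 4.3. Sobolev input kernels

We prove the lower bounds in Theorem 3.4. Here $\mathcal G$ is the $L^2$ Sobolev space of order $2k$. Put $s=2k-d/2$, so that $\ell-d/2=\rho s$ in case (a).

In case (a), fix $\tau>0$ with $\rho'=(1-2\tau)\rho>1$, and let $h_{i+1}=h_i^{\rho'}$. In case (b), let $\tau=1/4$ and $h_{i+1}=e^{-1/h_i}$. The initial scale $h_0$ is small and independent of $m$. In both cases $h_{i+1}\le h_i/4$, and for any fixed $c,C>0$,
$$\sum_iC^ih_i^c\to0\qquad\text{as }h_0\to0. \tag{7}$$

Let $z_i=(h_i,0,\dots,0)$. By rescaling one smooth bump, obtain functions $\phi_i$ with values in $[0,1]$, supported within $h_i/2$ of $z_i$, with $\phi_i(z_i)=1$. Their supports are disjoint and avoid $0$, and $\|\phi_i\|_{\mathcal G}\le Ch_i^{-s}$.

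Put $N_i=h_i^{\tau-1}$. By Bernstein's inequality, the functional $p\mapsto p(z_i)-p(0)$ has norm at most $h_i^\tau$ on $\mathcal T_{N_i}$. By Hahn–Banach, it is represented by a signed measure $\zeta_i$ with $\|\zeta_i\|\le h_i^\tau$. Thus
$$\xi_i=\delta_{z_i}-\delta_0-\zeta_i$$
has gap $N_i$, and $\|\xi_i\|\le3$. Let $\eta=\sum_i\|\zeta_i\|$, which tends to zero with $h_0$.

Let $t\ge1$ be least such that $h_t^d\le1/(2m)$. Choose two actions, labelled 1 and 2. For $b\in\{1,2\}$, define
$$P(\cdot|x,a)=\sum_{i\ge0}|\zeta_i|+(1-\eta)\Big[\delta_0+\sum_{i=1}^{t-1}\phi_i(x)\xi_{i-1}+1[a=b]\phi_t(x)\xi_{t-1}\Big].$$
This has mass one. It is nonnegative because at most one bump is nonzero at any $x$. The two MDPs differ only on the support of $\phi_t$, which has measure at most $1/(2m)$.

The state-independent part of $P_a$ has norm at most $\sqrt{L(0)}$. By (2),
$$\|\phi_{i+1}\otimes\xi_i\|_{\rm HS}\le
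\begin{cases}
Ch_{i+1}^{-s}N_i^{-\rho s}=Ch_i^{\tau\rho s}&\text{in case (a)},\\
C\exp(s/h_i-ch_i^{-3/2})\le C'h_i&\text{in case (b)}.
\end{cases}$$
By (7), $\|P_a\|_{\rm HS}\le B$ for small $h_0$, whatever the value of $t$.

Take the reward $r_0\phi_0$, with $r_0\in(0,1]$ small enough to make it 1-Lipschitz. Then $\|V^*\|_\infty\le r_0/(1-\gamma)$. Put $\Delta_i=V^*(z_i)-V^*(0)$ for $i<t$, and $\Delta_t=Q^*(z_t,b)-Q^*(z_t,a)$ for any $a\ne b$. With $\beta=\gamma(1-\eta)\ge\gamma/2$, the Bellman equation gives $\Delta_0=r_0$ and
$$\Delta_{i+1}=\beta\,\xi_iV^*\ge\beta\Big(\Delta_i-\frac{r_0h_i^\tau}{1-\gamma}\Big).$$
By (7), $\Delta_t\ge r_0\beta^t/2$ for small $h_0$. Lemma 2.2 now gives $\mathcal R_m\ge r_0\beta^t/8$.

In case (a), $t\le\log\log m/\log\rho'+O(1)$. In case (b), $t\le\log^*m+O(1)$. Since $\beta$ can be taken arbitrarily close to $\gamma$, and $\rho'$ to $\rho$, the lower bounds follow. ∎

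## 5. Conclusions and Outlook

The conditions that make a transition embedding easy to estimate leave the approximation term in (1) almost uncontrolled. In the three regimes considered, this term reflects a difficulty of the control problem itself, and the horizon governs the exponent of the sample complexity or the height of its tower.

For identical Gaussian kernels, our lower bound needs a large dimension and many actions. The exponent with two actions, or in a dimension as small as the pendulum's, remains open. The constructions also use singular transition laws and a worst-case starting state. It would be useful to know how much of the dependence on the horizon survives with bounded transition densities or an averaged loss.

## Appendix A. Proof of Proposition 3.1

**(a)** By Hoeffding's inequality, a fixed $v\in\{\pm1\}^n$ satisfies $|v\cdot v'|>n/2$ for at most a fraction $2e^{-n/8}$ of the points $v'$. Greedy selection gives a set $\mathcal C$ of at least $e^{n/8}/2$ points, with $|v\cdot v'|\le n/2$ for all distinct pairs. For $v\in\mathcal C$, put
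$$z_v=\pi v/n,\qquad u_v(z)=\sin^{2D}(v\cdot z/2).$$
Then $u_v\in\mathcal T_N$ with $N=D\sqrt n$. Also $u_v(z_v)=1$, and $u_v(z_{v'})\le2^{-D}$ for $v'\ne v$.

Let $j=\lfloor n/50\rfloor\ge D$. On the points $z_v$, the algebraic polynomials of degree at most $j$ form a space of dimension at most
$$\sum_{i\le j}\binom ni\le(50e)^{n/50}<e^{n/10}<|\mathcal C|.$$
So some signed measure $\xi$ on these points, with $\|\xi\|=2$, annihilates that space. Its positive and negative parts are probability measures with disjoint supports. Let $f$ be the maximum of those $u_v$ for which $\xi(\{z_v\})>0$. Then $\xi f\ge1-2^{-D}$.

Let $p\in\mathcal T_{\Lambda N}$ be a best approximation to $f-1/2$, so that $\|p\|_\infty\le1$. We have $|z_v|=\pi/\sqrt n$. By Bernstein's inequality, the Taylor polynomial of $p$ at $0$ of degree $j$ has error at each $z_v$ of at most
$$\frac{(\pi\Lambda D)^{j+1}}{(j+1)!}\le\Big(\frac{e\pi}{18}\Big)^{j+1}\le2^{-j-1}.$$
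Thus $|\xi p|\le2^{-j}$, and
$$2E_{\Lambda N}(f)\ge\xi(f-\tfrac12-p)\ge1-2^{-D}-2^{-j}\ge1-2^{1-D}.$$

**(b)** Take $u_a(z)=\sin^2(z_a/2)$ for $1\le a\le n$, so that $N=1$. At $z=\pi v$ with $v\in\{0,1\}^n$, the maximum is the OR of the bits of $v$. At these points, $e^{\mathrm ij\cdot z}$ equals the product of $1-2v_a$ over the odd coordinates $j_a$. Each element of $\mathcal T_\Lambda$ therefore restricts to a polynomial in $v$ of degree at most $\Lambda^2$.

Suppose that one of them approximates OR within $(1-\eta)/2$. Averaging over permutations of the bits gives a univariate polynomial $g$ of degree at most $\Lambda^2$. It satisfies $g(1)-g(0)\ge\eta$ and $-1/2\le g(i)\le3/2$ for $i=0,\dots,n$.

We use the Ehlich–Zeller/Rivlin–Cheney inequality (see Nisan & Szegedy, 1994). It states that if $b_1\le g(i)\le b_2$ at these integers and $|g'|\ge\eta$ somewhere in $[0,n]$, then
$$\deg g\ge\sqrt{\frac{\eta n}{\eta+b_2-b_1}}.$$
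Here this gives $\deg g\ge\sqrt{\eta n/3}>\Lambda^2$, a contradiction. ∎

## Appendix B. Proof of Theorem 3.2(ii)

Write $[f]=\sup_{h>0}\omega(f,h)/h^\alpha$. Let $\|f\|_\infty\le1/(1-\gamma)$ and $[f]=G<\infty$. We bound $[P_af]$ in three steps, keeping the coefficient of $G$ explicit.

*Step 1: approximation of $f$.* For $N>0$, put $h_N=10d/N$ and $\lambda=G\alpha h_N^{\alpha-1}$. The function
$$f_\lambda(x)=\inf_{x'}\{f(x')+\lambda|x-x'|\}$$
is $\lambda$-Lipschitz, and
$$0\le f-f_\lambda\le\sup_{h\ge0}(Gh^\alpha-\lambda h)=Gh_N^\alpha-\lambda h_N.$$
Approximate $f-f_\lambda$ by the midpoint of this range, and apply Lemma 1.1(d) to $f_\lambda$. This gives $2E_N(f)\le G(10d/N)^\alpha$.

*Step 2: the transition.* Let $p\in\mathcal T_N$ be a best approximation to $f$. Since $\|p\|_\infty\le2/(1-\gamma)$,
$$\|P_ap\|_{\mathcal G}\le B\|p\|_L\le Ce^{\sigma_L^2N^2/4}.$$
By Cauchy–Schwarz, deleting the frequencies above $2\kappa N$ changes $P_ap$ in sup norm by at most
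$$C\|P_ap\|_{\mathcal G}\,e^{-\sigma_K^2(2\kappa N)^2/4}\le Ce^{-\sigma_L^2N^2/4}\le CN^{-\alpha}.$$
Also $\|P_a(f-p)\|_\infty\le E_N(f)$. Hence, for every $M>0$,
$$2E_M(P_af)\le G'M^{-\alpha},\qquad G'=(20\kappa d)^\alpha G+C.$$

*Step 3: return to the Hölder seminorm.* Let $p_M\in\mathcal T_M$ be a best approximation to $P_af$. It is constant when $M<1$. Telescoping over $M,M/2,M/4,\dots$ and applying Bernstein's inequality gives, for $\alpha\le1/2$,
$$\|\nabla p_M\|_\infty\le\sum_{j\ge0}2^{-j}M\,G'(2^{-j-1}M)^{-\alpha}\le5G'M^{1-\alpha}.$$
So $\omega(P_af,h)\le G'M^{-\alpha}(1+5Mh)$. Taking $M=\alpha/(5h)$ yields
$$[P_af]\le(5e/\alpha)^\alpha G'\le(300\kappa d/\alpha)^\alpha[f]+C. \tag{8}$$

A maximum over actions does not increase the seminorm, and $[r(\cdot,a)]\le2$. The value iterates started from $V_0=0$ therefore satisfy
$$[V_{j+1}]\le\gamma(300\kappa d/\alpha)^\alpha[V_j]+C.$$
The coefficient is less than one by hypothesis. Hence $[V^*]\le C$, and (8) gives $[P_aV^*]\le C$. Apply Lemma 2.3 with $h=(\log m/m)^{1/(2\alpha+d)}$. ∎

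## Appendix C. Upper bounds in Theorem 3.4

We approximate $V^*$ by functions $f_t\in\mathcal H_L$ and track $R_t=\max(1,\|f_t\|_L)$. Let $f_0=0$, $\eta_t=(\gamma/2)^t$ and $s=2k-d/2$.

Given $f_t$, use Lemma 1.1(d) to choose polynomials $r_a$ of degree at most $5d/\eta_t$ within $\eta_t$ of $r(\cdot,a)$. Put
$$g_a=r_a+\gamma P_af_t,\qquad F=\eta_t\log\sum_ae^{g_a/\eta_t}.$$
Let $f_{t+1}$ be a Fourier truncation of $F$ with sup-norm error at most $\eta_t$. Then $f_{t+1}$ is within $(2+\log|\mathcal A|)\eta_t$ of the Bellman update of $f_t$. By contraction,
$$\|f_t-V^*\|_\infty\le C\gamma^t. \tag{9}$$
In particular, all $f_t$ and $g_a$ are uniformly bounded.

We have $\|g_a\|_{\mathcal G}\le C\eta_t^{-2k}R_t$. To bound $F$, we use Moser's (1966) composition inequality. For an integer order $2k$ and uniformly bounded arguments, it gives
$$\|\Phi(g_1,\dots,g_{|\mathcal A|})\|_{\mathcal G}\le C\|\Phi\|_{C^{2k}}\big(1+\max_a\|g_a\|_{\mathcal G}\big),$$
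with the $C^{2k}$ norm taken on a fixed box containing their range. Thus
$$\|F\|_{\mathcal G}\le S_t:=C\eta_t^{-4k}R_t.$$
By Cauchy–Schwarz, truncation at degree $N$ has sup-norm error at most $CS_tN^{-s}$. So we may truncate at $N=C(S_t/\eta_t)^{1/s}$.

In case (a),
$$R_{t+1}\le CN^{\ell-2k}S_t\le C^{t+1}R_t^\rho,$$
because $1+(\ell-2k)/s=\rho$. Since $\rho>1$, this gives $\log R_t\le C\rho^t$.

In case (b),
$$R_{t+1}\le Ce^{\sigma_L^2N^2/4}\le\exp(C^{t+1}R_t^C).$$
For a large constant $D$, the numbers $Z_t=(D^{t+1}R_t)^D$ then satisfy $Z_{t+1}\le e^{Z_t}$. Hence $\log^*R_t\le t+C$.

In either case, some $t=t(m)-O(1)$ has $R_t\le m^{1/(4d)}$. Since $2k\ge d+1$, the space $\mathcal G$ embeds in $C^1$. Together with (9), this gives
$$\omega(P_aV^*,h)\le C\gamma^t+CR_th.$$
Lemma 2.3 with $h=m^{-1/(2d)}$ now bounds the expected loss by $C\gamma^{t(m)}$. ∎
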